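\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\x}{\otimes}
\newcommand{\ct}{^{\dagger}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EPI}{\mathrm{EPI}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Entropy power inequalities for all two-qubit gates,\\ and the uniqueness of the partial swap}
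\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Audenaert, Datta and Ozols proved entropy power inequalities (EPIs) for two qudits combined by a partial swap, and asked whether this addition rule is the only one with a non-trivial EPI. We show that \emph{every} two-qubit unitary $U$ has one. There is exactly one $a\in[0,1]$, determined by the middle Cartan angle of $U$, such that $\tau=\Tr_2\,U(\rho\x\sigma)U\ct$ obeys
$$e^{2H(\tau)/3}\ge a\,e^{2H(\rho)/3}+(1-a)\,e^{2H(\sigma)/3}$$
for all qubit states $\rho,\sigma$. This follows from an exact formula for the least output entropy of any two-qubit gate at given input entropies. When $0<a<1$, the constant $2/3$ is optimal for every gate that is not locally equivalent to a partial swap, so the stronger inequalities known for the partial swap characterize it among two-qubit gates. For each local dimension $d\ge3$, an open set of gates has no EPI for the von Neumann entropy. Nevertheless, for fixed $0<a<1$, a Haar-random gate obeys the full majorization form of the EPI with probability tending to one as $d\to\infty$. Finally, in every dimension, the only channels that attain equality on all pairs of identical inputs are mixtures of the channels of a partial swap and of its inverse, followed by a unitary.
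\end{abstract}

\section{Introduction}

An entropy power inequality (EPI) bounds the entropy of a combination of two independent systems from below by the entropies of the parts. The original one, due to Shannon and Stam~\cite{Shannon,Stam}, concerns independent random vectors $X,Y$ in $\R^n$ and reads
\begin{equation}\label{eq:classical}
 e^{2H(\sqrt a X+\sqrt{1-a}\,Y)/n}\ge a\,e^{2H(X)/n}+(1-a)\,e^{2H(Y)/n}.
\end{equation}
A quantum analogue needs an addition rule for states. Any unitary $U$ on two copies of a system provides a candidate:
\begin{equation}\label{eq:rule}
 \rho\boxplus_U\sigma:=\Tr_2\bigl(U(\rho\x\sigma)U\ct\bigr).
\end{equation}

\subsubsection*{Known quantum EPIs}

K\"onig and Smith~\cite{KS} and De Palma, Mari and Giovannetti~\cite{DMG} treated the case where $U$ is a bosonic beamsplitter. For $d$-level systems, Audenaert, Datta and Ozols~\cite{ADO} chose the \emph{partial swap} $U_a=\sqrt a\,I+i\sqrt{1-a}\,S$, where $S$ exchanges the two qudits. They proved that
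\begin{equation}\label{eq:ADO}
 f(\rho\boxplus_{U_a}\sigma)\ge af(\rho)+(1-a)f(\sigma)
\end{equation}
for every concave $f$ that depends only on the spectrum. For qubits they also found the least output entropy at given input entropies. Carlen, Lieb and Loss~\cite{CLL} shortened the proof of \eqref{eq:ADO} and showed that, for the von Neumann entropy and $0<a<1$, equality holds exactly when $\rho=\sigma$. A version conditioned on local measurements appears in~\cite{JLJ}. Bu, Gu and Jaffe~\cite{BGJ} obtained majorization and entropy inequalities for a different family of rules, the convolutions given by certain Clifford gates; see~\cite{Goodarzi} for recent work on these.

\subsubsection*{Which addition rules have an EPI?}

In each of these results $U$ is chosen to imitate the addition of random variables. It is asked in~\cite{ADO} whether the partial swap is the unique channel that interpolates between its inputs and has a non-trivial EPI. We know of two uniqueness results in restricted classes. Ozols~\cite{Ozols} showed that, up to phase, $U_a$ and $U_a\ct$ are the only unitary linear combinations of $I$ and $S$. Earlier, Ziman \emph{et al.}~\cite{Ziman} showed that they are the only two-qubit unitaries that preserve both marginals of every state $\rho\x\rho$.

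In this paper we determine how far \eqref{eq:ADO} extends over the whole group of two-qubit gates. For the von Neumann entropy, the R\'enyi entropies of order below one and the subentropy, no condition on the gate is needed at all. For the full class of concave spectral functions, and a weight $0<a<1$, only the partial swap survives. In higher dimensions we show that the first statement fails for $d\ge3$, and that the second fails for most gates when $d$ is large. What singles out the partial swap in every dimension, among all channels and without a covariance assumption, is its equality case.

\section{Preliminaries}

We write $H(\rho)=-\Tr\rho\log\rho$, with the natural logarithm, and $E_c(\rho)=e^{cH(\rho)}$. The vector $\lambda(\rho)$ lists the eigenvalues of $\rho$ in non-increasing order, and $\prec$ denotes majorization~\cite{Bhatia}. As in~\cite{ADO}, $\F$ is the class of concave real functions on the states of $\C^d$ that depend only on the spectrum.

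\begin{definition}
A channel $\Phi$ from $\C^d\x\C^d$ to $\C^d$ satisfies $\EPI(f,a)$, with \emph{weight} $a\in[0,1]$, if
\[
 f\bigl(\Phi(\rho\x\sigma)\bigr)\ge af(\rho)+(1-a)f(\sigma)\qquad\text{for all states }\rho,\sigma.
\]
A \emph{gate} is a unitary on $\C^d\x\C^d$. It satisfies $\EPI(f,a)$ if the channel \eqref{eq:rule} does.
\end{definition}

We use two facts from~\cite[Theorems 4 and 11]{ADO}. If
\begin{equation}\label{eq:maj}
 \lambda(\rho\boxplus_U\sigma)\prec a\lambda(\rho)+(1-a)\lambda(\sigma)\qquad\text{for all }\rho,\sigma,
\end{equation}
then Schur concavity and concavity give $\EPI(f,a)$ for all $f\in\F$. Moreover, \eqref{eq:maj} holds for $U=U_a$.

The gates $U$ and $(V_1\x V_2)U(V_3\x V_4)$, with $V_j$ unitary, are called \emph{locally equivalent}. They satisfy the same EPIs for spectral functions $f$.

Let $X_1,X_2,X_3$ be the Pauli matrices. A qubit state is $\rho=\frac12(I+\sum_jp_jX_j)$, and we denote the length of its Bloch vector $p$ by $r(\rho)$. Then $\det\rho=(1-r(\rho)^2)/4$ and $H(\rho)=\ell(r(\rho))$, where $\ell(r)$ is the binary entropy of $(1+r)/2$. Note that $\ell'(r)=-\artanh r$.

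By the Cartan decomposition~\cite{KBG,KC}, every two-qubit gate is locally equivalent to
\begin{equation}\label{eq:cartan}
 \exp\Bigl(\frac i2\sum_{j=1}^3\theta_j\,X_j\x X_j\Bigr)
\end{equation}
for some real $\theta_1,\theta_2,\theta_3$. We fix one such decomposition for each gate.

\begin{definition}
The \emph{transmissivities} $a_1\ge a_2\ge a_3$ of a two-qubit gate are the three numbers $\cos^2\theta_j$ in non-increasing order.
\end{definition}

\begin{definition}
$\G$ is the class of functions on qubit states of the form $g(\det\rho)$, where $g:[0,1/4]\to\R$ is concave and non-decreasing.
\end{definition}

Equivalently, $\G$ consists of the concave non-increasing functions of $r(\rho)^2$. In particular, $\G\subset\F$.

\section{Main results}

The first theorem gives an EPI for an arbitrary two-qubit gate.

\begin{theorem}\label{thm:all}
Every two-qubit gate $U$ satisfies $\EPI(f,a_2)$ for all $f\in\G$. The class $\G$ contains $H$, the R\'enyi entropies of order $\alpha\in[0,1)$, the subentropy, and $E_c$ for $0\le c\le2/3$. In particular,
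\begin{equation}\label{eq:main}
 e^{2H(\rho\boxplus_U\sigma)/3}\ge a_2\,e^{2H(\rho)/3}+(1-a_2)\,e^{2H(\sigma)/3}.
\end{equation}
For $f=H$ or $f=E_c$ with $c>0$, no weight other than $a_2$ is possible.
\end{theorem}

Inequality \eqref{eq:main} has the form of \eqref{eq:classical} with $n=3$. It is elementary that a two-qubit gate cannot make its output purer than both inputs. The content of Theorem~\ref{thm:all} is that one weight works for all inputs at once. We derive it from an exact result.

\begin{theorem}\label{thm:exact}
Let $U$ be a two-qubit gate and $x,y\in[0,1]$. The largest value of $r(\rho\boxplus_U\sigma)$ over states with $r(\rho)=x$ and $r(\sigma)=y$ is
\begin{equation}\label{eq:R}
 R_U(x,y):=\max_{a_3\le t\le a_1}\Bigl(x\sqrt{a_2\,t}+y\sqrt{(1-a_2)(1-t)}\Bigr).
\end{equation}
Hence the least output entropy at input entropies $\ell(x)$ and $\ell(y)$ is $\ell(R_U(x,y))$.
\end{theorem}

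If $a_2=1$ then $R_U=x$, and if $a_2=0$ then $R_U=y$. In these cases $\EPI(f,a_2)$ holds for every $f\in\F$. All other gates fall into just two types.

\begin{theorem}\label{thm:dich}
Let $U$ be a two-qubit gate with $0<a_2<1$.
\begin{enumerate}
\item If $a_1=a_3$, then $U$ is locally equivalent to $U_{a_2}$ or $U_{a_2}\ct$, and $\EPI(f,a_2)$ holds for all $f\in\F$.
\item If $a_1>a_3$, then for $f\in\F$ the gate satisfies $\EPI(f,a_2)$ if and only if $f\in\G$. For $c\ge0$, it satisfies $\EPI(E_c,a_2)$ if and only if $c\le2/3$.
\end{enumerate}
\end{theorem}

Thus a single inequality $\EPI(E_c,a)$ with $c>2/3$ and $0<a<1$ forces a two-qubit gate to be locally equivalent to $U_a$ or $U_a\ct$. Table~\ref{tab} compares the two types.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}\hline
 & Partial swap~\cite{ADO} & Every other gate\\ \hline
Von Neumann entropy & \checkmark & \checkmark\\
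R\'enyi entropy ($0\le\alpha<1$), subentropy & \checkmark & \checkmark\\
Entropy power $E_c$ & if $c\le1/(\log2)^2\approx2.08$ & if and only if $c\le2/3$\\
Admissible $f\in\F$ & all & exactly $\G$\\ \hline
\end{tabular}
\caption{EPIs for two-qubit gates with $0<a_2<1$, up to local equivalence. The first column covers $U_a$ and $U_a\ct$.}\label{tab}
\end{table}

Both the dimension and the unitarity matter in Theorem~\ref{thm:all}.

\begin{proposition}\label{prop:fail}
$\EPI(H,a)$ fails for every $a\in[0,1]$
\begin{enumerate}
\item on a non-empty open set of gates, for each $d\ge3$;
\item for some channel from two qubits to one that maps $I/4$ to $I/2$.
\end{enumerate}
\end{proposition}

In large dimension, however, such gates are rare, and even \eqref{eq:maj} becomes typical.

\begin{theorem}\label{thm:random}
Fix $0<\varepsilon\le1/2$ and let $U$ be a Haar-random gate on $\C^d\x\C^d$. With probability tending to $1$ as $d\to\infty$, relation \eqref{eq:maj} holds for all $a\in[\varepsilon,1-\varepsilon]$.
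\end{theorem}

So for large $d$ the inequalities alone do not identify the partial swap. Asking that they be tight on identical inputs does.

\begin{theorem}\label{thm:unique}
Let $d\ge2$ and let $\Phi$ be a channel from $\C^d\x\C^d$ to $\C^d$. Then $H(\Phi(\rho\x\rho))=H(\rho)$ for all states $\rho$ if and only if
\begin{equation}\label{eq:form}
 \Phi(\rho\x\sigma)=V\bigl(a\rho+(1-a)\sigma-i\kappa[\rho,\sigma]\bigr)V\ct
\end{equation}
for some unitary $V$, some $a\in[0,1]$ and some real $\kappa$ with $\kappa^2\le a(1-a)$. If such a channel comes from a gate $U$, then $U=(V\x W)U_a$ or $U=(V\x W)U_a\ct$ with $W$ unitary.
\end{theorem}

The values $\kappa=\pm\sqrt{a(1-a)}$ belong to $U_a$ and $U_a\ct$, and the remaining values are mixtures of these two channels. Theorem~\ref{thm:unique} extends the result of~\cite{Ziman} from qubit gates to all channels in all dimensions, under a weaker hypothesis.

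\section{The addition rule of a two-qubit gate}

We first write \eqref{eq:rule} in terms of Bloch vectors. Let $U$ be the gate \eqref{eq:cartan}, put $c_j=\cos\theta_j$ and $s_j=\sin\theta_j$, and let
\[
 A=\diag(c_1,c_2,c_3),\qquad B=\diag(s_1,s_2,s_3).
\]
Then $A^2+B^2=I$, and the eigenvalues of $A^2$ are the transmissivities.

\begin{lemma}\label{lem:bloch}
Let $p,q,w$ be the Bloch vectors of $\rho$, $\sigma$ and $\rho\boxplus_U\sigma$. For all $u,v\in\R^3$,
\begin{equation}\label{eq:bloch}
 w\cdot(u\times v)=p\cdot(Au\times Av)+q\cdot(Bu\times Bv)+(p\cdot Au)(q\cdot Bv)-(p\cdot Av)(q\cdot Bu).
\end{equation}
\end{lemma}

\begin{proof}
The operators $X_j\x X_j$ commute with each other. The operator $X_1\x I$ commutes with the first and anticommutes with the other two. Therefore
\begin{align*}
 U\ct(X_1\x I)U&=(X_1\x I)(c_2+is_2X_2\x X_2)(c_3+is_3X_3\x X_3)\\
 &=c_2c_3\,X_1\x I+s_2s_3\,I\x X_1+c_2s_3\,X_2\x X_3-s_2c_3\,X_3\x X_2.
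\end{align*}
The expectation of this identity in $\rho\x\sigma$ is \eqref{eq:bloch} with $u,v$ the second and third coordinate vectors. Cyclic permutation of the indices gives the other two coordinate pairs. Both sides of \eqref{eq:bloch} are bilinear and antisymmetric in $(u,v)$, so the general case follows.
\end{proof}

\begin{remark}
The isometry $u\mapsto(Au,Bu)$ acts like three beamsplitters side by side. This reflects the standard isomorphism $\mathrm{SU}(4)\cong\mathrm{Spin}(6)$, under which \eqref{eq:cartan} rotates three orthogonal planes of $\R^6$ by the angles $\theta_j$.
\end{remark}

\begin{example}
Since $\sum_jX_j\x X_j=2S-I$, the partial swap $U_a$ has transmissivities $(a,a,a)$. Here \eqref{eq:R} becomes $ax+(1-a)y$, which is the tight qubit bound of~\cite{ADO}. The CNOT gate has transmissivities $(1,1,0)$. The B gate of~\cite{ZVSW} has $(1,\frac12,0)$, and for it $R_U(x,y)=\sqrt{(x^2+y^2)/2}$.
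\end{example}

\section{Proof of Theorems~\ref{thm:all} and~\ref{thm:exact}}

We begin by deducing the EPI from the exact formula.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Taking $t=a_2$ in \eqref{eq:R} gives a lower bound, and the Cauchy--Schwarz inequality gives an upper bound:
\begin{equation}\label{eq:sandwich}
 a_2x+(1-a_2)y\le R_U(x,y)\le\sqrt{a_2x^2+(1-a_2)y^2}.
\end{equation}
By Theorem~\ref{thm:exact}, the upper bound means that
\[
 \det(\rho\boxplus_U\sigma)\ge a_2\det\rho+(1-a_2)\det\sigma.
\]
Applying a concave non-decreasing $g$ proves $\EPI(f,a_2)$ for $f\in\G$. The listed members of $\G$ are checked in Lemma~\ref{lem:G} below.

For $c>0$, $\EPI(E_c,a)$ implies $\EPI(H,a)$ by concavity of the logarithm. Suppose that $\EPI(H,a)$ holds. Since $R_U$ is attained and $\ell$ is decreasing, the lower bound in \eqref{eq:sandwich} gives
\[
 \ell\bigl(a_2x+(1-a_2)y\bigr)\ge a\ell(x)+(1-a)\ell(y).
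\]
The two sides agree at $x=y=1/2$, so their derivatives in $x$ agree there as well. As $\ell'(1/2)\ne0$, we get $a=a_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Local unitaries preserve the lengths of Bloch vectors, so we may take $U$ to be \eqref{eq:cartan}.

\emph{The value is attained.} Let $t\in[a_3,a_1]$. Let $u$ be a coordinate vector with $|Au|^2=a_2$. The span of the other two coordinate vectors contains a unit vector $v$ with $|Av|^2=t$. Then $Au\perp Av$ and $Bu\perp Bv$. Choose $p$ of length $x$, orthogonal to $Au$ and $Av$, with $p\cdot(Au\times Av)=x|Au||Av|$. Choose $q$ of length $y$ in the same way from $Bu$ and $Bv$. The last two terms of \eqref{eq:bloch} vanish, and so $|w|\ge x\sqrt{a_2t}+y\sqrt{(1-a_2)(1-t)}$.

\emph{Reduction to four angles.} Now let $p,q$ be any vectors of lengths $x,y$. Take a plane orthogonal to $w$, and an orthonormal basis $u,v$ of it that diagonalizes the compression of $A^2$ to this plane. Order the basis so that $|Au|\ge|Av|$, and choose the sign of $v$ so that $w\cdot(u\times v)=|w|$. Then $Au\perp Av$, and $A^2+B^2=I$ gives $Bu\perp Bv$. Hence there are right-handed orthonormal bases $(e_j)$, $(f_j)$ of $\R^3$ and angles $0\le\varphi\le\chi\le\pi/2$ with
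\[
 Au=\cos\varphi\,e_1,\qquad Av=\cos\chi\,e_2,\qquad Bu=\sin\varphi\,f_1,\qquad Bv=\sin\chi\,f_2.
\]
The eigenvalues of the compression are $\cos^2\varphi$ and $\cos^2\chi$. With $\varphi_j=\arccos\sqrt{a_j}$, Cauchy's interlacing theorem gives
\begin{equation}\label{eq:rect}
 \varphi_1\le\varphi\le\varphi_2\le\chi\le\varphi_3.
\end{equation}
This is where the middle transmissivity enters.

Let $p_j'=p\cdot e_j$ and $q_j'=q\cdot f_j$. Lemma~\ref{lem:bloch} now reads
\[
 |w|=\cos\varphi\cos\chi\;p'_3+\sin\varphi\sin\chi\;q'_3+\cos\varphi\sin\chi\;p'_1q'_2-\sin\varphi\cos\chi\;p'_2q'_1.
\]
Write $|p'_3|=x\cos\alpha$ and $|q'_3|=y\cos\beta$ with $\alpha,\beta\in[0,\pi/2]$. We have $\cos\varphi\sin\chi\ge\sin\varphi\cos\chi\ge0$ and $|p'_1q'_2|+|p'_2q'_1|\le xy\sin\alpha\sin\beta$. Define
\[
 K=x\cos\varphi\cos\chi,\quad L=y\sin\varphi\sin\chi,\quad M=xy\cos\varphi\sin\chi,\quad N=\sin\varphi\cos\chi,
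\]
and note that $KL=MN$. Then
\begin{equation}\label{eq:KLM}
 |w|\le K\cos\alpha+L\cos\beta+M\sin\alpha\sin\beta.
\end{equation}

\emph{Removing the bilinear term.} We claim that $|w|\le K+L$ at some point $(\varphi,\chi)$ of the rectangle \eqref{eq:rect}, possibly different from the original one.

If $M\le N$, then $M^2\le KL$. Hence
\[
 M\sin\alpha\sin\beta\le\tfrac12(K\sin^2\alpha+L\sin^2\beta)\le K(1-\cos\alpha)+L(1-\cos\beta),
\]
and the claim holds at the original point.

Suppose that $M>N$. The right-hand side of \eqref{eq:KLM} is the inner product of
\[
 (x\cos\varphi\cos\alpha,\ \sin\varphi,\ x\cos\varphi\sin\alpha)\quad\text{and}\quad(\cos\chi,\ y\sin\chi\cos\beta,\ y\sin\chi\sin\beta).
\]
Therefore
\[
 |w|^2\le(x^2\cos^2\varphi+\sin^2\varphi)(\cos^2\chi+y^2\sin^2\chi)=(K+L)^2+(M-N)^2.
\]
Move $(\varphi,\chi)$ along the segment to the corner $(\varphi_2,\varphi_2)$. Since $x,y\le1$, neither factor of the product decreases along the way. At the corner $M=xyN\le N$, so $M=N$ at some point of the segment. There $|w|\le K+L$, which proves the claim.

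\emph{Conclusion.} We have
\[
 K+L=\tfrac12(x+y)\cos(\chi-\varphi)+\tfrac12(x-y)\cos(\chi+\varphi).
\]
Increase $\varphi$ and decrease $\chi$ by equal amounts until one of them equals $\varphi_2$. This does not decrease $K+L$. If $t\in[a_3,a_1]$ is the squared cosine of the other angle, then $K+L$ is now the expression in \eqref{eq:R}. Thus $|w|\le R_U(x,y)$.
\end{proof}

\section{Concavity in the determinant}

We now identify members of $\G$ and show that this class cannot be enlarged. For $H$, the next lemma is the known concavity of the entanglement entropy as a function of the tangle~\cite{CKW}. Integral formulas of the kind used in its proof are studied in~\cite{JM}.

\begin{lemma}\label{lem:G}
The class $\G$ contains $H$, the R\'enyi entropies of order $\alpha\in[0,1)$ and the subentropy. For $c\ge0$, it contains $E_c$ if and only if $c\le2/3$.
\end{lemma}

\begin{proof}
Let $h(\xi)=\ell(\sqrt\xi)$. For $r=\sqrt\xi\in(0,1)$,
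\[
 h'(\xi)=-\frac{\artanh r}{2r},\qquad h''(\xi)=-\frac1{4r^3}\Bigl(\frac r{1-r^2}-\artanh r\Bigr).
\]
Both are negative, so $H\in\G$. For $c>0$, the function $e^{ch}$ is concave if and only if $c(h')^2+h''\le0$. Substituting $r=\tanh z$ turns this into
\[
 c\,z^2\tanh z\le\tfrac12\sinh2z-z\qquad\text{for all }z>0.
\]
The left side is at most $cz^3$ and the right side is at least $\frac23z^3$. Both estimates are asymptotically exact as $z\to0$, so the condition is $c\le2/3$.

For $0<\alpha<1$, scaling shows that $\int_0^\infty\log(1+\lambda/t)\,t^{\alpha-1}dt$ is a fixed positive multiple of $\lambda^\alpha$. Hence $\Tr\rho^\alpha$ is a positive multiple of
\[
 \int_0^\infty\log\bigl(1+t^{-1}+t^{-2}\det\rho\bigr)\,t^{\alpha-1}dt.
\]
This is concave and increasing in $\det\rho$, and therefore so is $(1-\alpha)^{-1}\log\Tr\rho^\alpha$. The case $\alpha=0$ is a pointwise limit. Finally, by partial fractions, the subentropy equals
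\[
 -\frac{\lambda_1^2\log\lambda_1-\lambda_2^2\log\lambda_2}{\lambda_1-\lambda_2}=\int_0^\infty\Bigl(\frac t{t+1}-\frac{t^2}{t^2+t+\det\rho}\Bigr)dt,
\]
and this integrand is also concave and increasing in $\det\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Write $a=a_2$.

(1) Each $\theta_j$ equals $\pm\theta$ modulo $\pi$, where $\theta=\arccos\sqrt a$. Shifting $\theta_j$ by $\pi$ multiplies \eqref{eq:cartan} by the local gate $iX_j\x X_j$. Conjugating by $X_j\x I$ changes the signs of the other two angles. We can therefore make all three angles equal to $\theta$, or all equal to $-\theta$. Up to a phase, the gate is then $e^{\pm i\theta S}$, which is $U_a$ or $U_a\ct$. In both cases $R_U(x,y)=ax+(1-a)y$, which gives \eqref{eq:maj}.

(2) The ``if'' statements are part of Theorem~\ref{thm:all}. Conversely, let $f\in\F$ or $f=E_c$, suppose that $\EPI(f,a)$ holds, and write $f(\rho)=g(r(\rho)^2)$. Then $g$ is non-increasing on $[0,1]$ and continuous on $[0,1)$. For $f\in\F$, this is because $f$ is even and concave along a diameter of the Bloch ball. By Lemma~\ref{lem:G}, it suffices to prove that $g$ is concave.

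Let $m\in(0,1)$. Since $a_1>a_3$, there are $t\in[a_3,a_1]$ arbitrarily close to $a$ and different from it. For such $t$ put
\[
 \xi=\frac{mt}a,\qquad\eta=\frac{m(1-t)}{1-a}.
\]
These points lie on opposite sides of $m$ and tend to $m$ as $t\to a$. Using this $t$ in \eqref{eq:R} gives $R_U(\sqrt\xi,\sqrt\eta)\ge\sqrt m$, and \eqref{eq:sandwich} gives the reverse inequality. Applying the EPI to inputs that attain $R_U$, we find
\begin{equation}\label{eq:local}
 g(m)\ge ag(\xi)+(1-a)g(\eta),\qquad m=a\xi+(1-a)\eta.
\end{equation}

Suppose that $g$ is not concave on $[0,1)$. Then on some compact interval in $[0,1)$, the difference between $g$ and its chord has a negative minimum. Let $m$ be the largest point at which this minimum is attained; it is interior to the interval. For $t$ close to $a$, the difference is at least its minimum at both $\xi$ and $\eta$, and strictly larger at the one to the right of $m$. This contradicts \eqref{eq:local}. So $g$ is concave on $[0,1)$ and, being non-increasing, also on $[0,1]$.
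\end{proof}

\section{Beyond two-qubit gates}

\subsection{Addition rules without an EPI}

The first example is a compression step of the kind used in algorithmic cooling~\cite{SV}.

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(1) Let $\rho=\sigma=\frac12(\proj0+\proj1)$. Let $U$ exchange $\ket{1,1}$ with $\ket{0,2}$ and fix all other basis vectors. The non-zero eigenvalues of the output are $3/4$ and $1/4$, so its entropy is strictly less than $H(\rho)=H(\sigma)=\log2$. By continuity, the same holds for all gates near $U$.

(2) Measure both qubits in the standard basis and, on outcome $(j,k)$, prepare the state with Bloch vector $w_{jk}$, where
\[
 w_{00}=(0,0,1),\quad w_{01}=\bigl(\tfrac{\sqrt{15}}4,0,-\tfrac14\bigr),\quad w_{10}=\bigl(-\tfrac{\sqrt{15}}4,0,-\tfrac14\bigr),\quad w_{11}=\bigl(0,0,-\tfrac12\bigr).
\]
These vectors sum to zero, so $I/4$ is mapped to $I/2$. Take $\rho=\diag(1-t,t)$ and $\sigma=\proj1$. The output has Bloch vector $(1-t)w_{01}+tw_{11}$. Since $|w_{01}|=1$ and $w_{01}\cdot w_{11}=1/8$, its smaller eigenvalue is $7t/16+O(t^2)$. The ratio of its entropy to $H(\rho)$ thus tends to $7/16$ as $t\to0$, which forces $a\le7/16$. Exchanging the two inputs forces $1-a\le7/16$, a contradiction.
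\end{proof}

\subsection{Random gates}

We follow the usual scheme of concentration and nets (see, e.g.,~\cite{HLW}). Relation \eqref{eq:maj} has little slack near the maximally mixed state, so each triple of ranks must be compared with its own slack. Two standard tools are needed.

First, if $F$ is $\Lambda$-Lipschitz on the unitary group of $\C^d\x\C^d$ in the Hilbert--Schmidt norm $\|\cdot\|_2$, then
\begin{equation}\label{eq:conc}
 \Pr\bigl(|F(U)-\mathbb EF(U)|\ge t\bigr)\le2\exp(-c_0d^2t^2/\Lambda^2)
\end{equation}
for an absolute constant $c_0>0$~\cite[Theorem 5.17]{Meckes}.

Second, write $\tilde k=\min\{k,d-k\}$. The rank-$k$ projectors on $\C^d$ have a $d^{-3}$-net in operator norm of size $\exp(O(d\tilde k\log d))$. Indeed, such a projector or its complement equals $VV\ct$ for a $d\times\tilde k$ isometry $V$. These isometries lie in the unit ball of a normed space of real dimension $2d\tilde k$, where the usual volume bound applies.

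\begin{proof}[Proof of Theorem~\ref{thm:random}]
Define the trilinear form $T(P,Q,R)=\Tr[(R\x I)U(P\x Q)U\ct]$. It suffices to show that
\begin{equation}\label{eq:proj}
 T(P,Q,R)\le a\,l\min\{k,m\}+(1-a)\,k\min\{l,m\}
\end{equation}
for all projectors $P,Q,R$ of ranks $k,l,m\ge1$. To see this, write $\rho=\sum_k\alpha_kP_k$ with $\alpha_k\ge0$ and nested spectral projectors $P_k$ of rank $k$. Then $\sum_kk\alpha_k=1$, and $\sum_k\alpha_k\min\{k,m\}$ is the sum of the $m$ largest eigenvalues of $\rho$. Expand $\sigma$ likewise, sum \eqref{eq:proj}, and maximize over $R$ to obtain \eqref{eq:maj}.

If $m\ge\max\{k,l\}$, the right side of \eqref{eq:proj} is $kl$ and the inequality is trivial. Since $US$ is also Haar distributed, we may by symmetry assume $k\ge l$ and $k>m$. Put
\[
 \gamma(k,m)=\min\{k,m\}-\frac{km}d=\frac{\min\{k,m\}\,(d-\max\{k,m\})}d\ge\frac{\tilde k\tilde m}d.
\]
Let $P_0=P-(k/d)I$, and define $Q_0,R_0$ similarly. Subtracting $klm/d$ from both sides, we see that \eqref{eq:proj} follows for all $a\in[\varepsilon,1-\varepsilon]$ from
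\begin{equation}\label{eq:centred}
 T(P_0,Q_0,R_0)+\frac kd\,T(I,Q_0,R_0)+\frac ld\,T(P_0,I,R_0)\le\varepsilon k\gamma(l,m)+\varepsilon l\gamma(k,m).
\end{equation}
The form $|T|$ is at most $d^2$ times the product of the operator norms of its arguments. Replacing the projectors by nearest net points therefore changes each value of $T$ in \eqref{eq:centred} by at most $3/d$.

\emph{The terms with an identity.} For projectors $P',R'$ of rank one,
\[
 T(P'_0,I,R'_0)=F(U)^2-1,\qquad F(U)=\|(R'\x I)U(P'\x I)\|_2.
\]
The function $F$ is $1$-Lipschitz and $\mathbb EF^2=1$. By \eqref{eq:conc} its variance is $O(d^{-2})$, so $\mathbb EF\to1$. For large $d$ we thus have $|F^2-1|\le\varepsilon/4$ outside an event of probability $\exp(-\Omega(\varepsilon^2d^2))$. There are $\exp(O(d\log d))$ pairs of net points. Hence, with probability tending to one, $|T(P'_0,I,R'_0)|\le\varepsilon/2$ for all rank-one $P',R'$, and in the same way $|T(I,P'_0,R'_0)|\le\varepsilon/2$.

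Up to sign, $P_0$ is a sum of $\tilde k$ operators of the form $P'_0$, and similarly for $Q_0$ and $R_0$. So the second and third terms of \eqref{eq:centred} are at most $\frac\varepsilon2k\gamma(l,m)$ and $\frac\varepsilon2l\gamma(k,m)$, respectively.

\emph{The first term.} It remains to show that $T(P_0,Q_0,R_0)\le\varepsilon s/2$, where $s=k\gamma(l,m)$. If $k=d$ then $P_0=0$, so let $k<d$. With $n=\max\{\tilde k,\tilde l,\tilde m\}\ge1$, we claim that
\begin{equation}\label{eq:slack}
 2s\ge n\qquad\text{and}\qquad2s\ge(\tilde k\tilde l\tilde m)^{1/2}.
\end{equation}
If $\max\{l,m\}\le d/2$, then $2s\ge k\min\{l,m\}$, and both bounds follow from $k\ge\max\{l,m\}$. Otherwise $k>d/2$, so $2s\ge\tilde l\tilde m$. Both bounds then follow from $\tilde k\le d-\max\{l,m\}\le\tilde l\tilde m$.

As a function of $U$, the quantity $T(P_0,Q_0,R_0)$ has mean zero. Its Lipschitz constant $\Lambda$ is at most $2\min\{\|R_0\x I\|_2,\|P_0\x Q_0\|_2\}$. Since $\|P_0\|_2^2\le\tilde k$, this gives
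\[
 \Lambda^2\le4\min\{d\tilde m,\tilde k\tilde l\}\le4(d\tilde k\tilde l\tilde m)^{1/2}\le8s\sqrt d.
\]
By \eqref{eq:conc} and \eqref{eq:slack}, $T(P_0,Q_0,R_0)$ exceeds $\varepsilon s/4$ with probability at most $2\exp(-\Omega(\varepsilon^2d^{3/2}n))$. For these ranks there are $\exp(O(dn\log d))$ triples of net points, and there are at most $d^3$ triples of ranks. The union bound therefore tends to zero. Finally $s\ge1/2$, so the net error $3/d$ is below $\varepsilon s/4$ for large $d$.
\end{proof}

\section{Uniqueness of the partial swap channel}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
A channel of the form \eqref{eq:form} maps $\rho\x\rho$ to $V\rho V\ct$, which proves one direction. For the converse, let $J:\C^d\x\C^d\to\C^d\x\mathcal K$ be a Stinespring isometry of $\Phi$, with $\mathcal K$ finite-dimensional.

\emph{The symmetric subspace.} By hypothesis, $J(\psi\x\psi)$ is a product vector for every $\psi$. Its coefficients thus form a rank-one matrix whose entries are homogeneous quadratic polynomials in $\psi$. Divide a non-zero column by the greatest common divisor of its entries, and call the result $\xi$. Every column is a rational multiple of $\xi$, and by unique factorization the multiplier is a polynomial. Hence
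\[
 J(\psi\x\psi)=\xi(\psi)\x\eta(\psi),
\]
where $\xi$ and $\eta$ are homogeneous polynomial maps whose degrees add up to $2$.

The vectors $\psi\x\psi$ span the symmetric subspace, which has dimension $d(d+1)/2>d$. As $J$ is injective, $\eta$ is not constant. If $\xi$ were constant, $\Phi(I/d^2)$ would have an eigenvalue of at least $(d+1)/(2d)>1/d$, although its entropy is $\log d$. So $\xi$ and $\eta$ are both linear, and $\|\xi\psi\|^2\|\eta\psi\|^2=\|\psi\|^4$.

Let $e_1,e_2$ be orthonormal eigenvectors of $\xi\ct\xi$, with eigenvalues $\mu_1,\mu_2>0$. Taking $\psi=e_1+te_2$ with $t$ real shows that $\mu_1+\mu_2t^2$ divides $(1+t^2)^2$, so $\mu_1=\mu_2$. After rescaling, $\xi$ is a unitary $V$ and $\eta$ is an isometry. Replacing $\Phi$ by $V\ct\Phi(\cdot)V$, we may assume that $J=I\x\eta$ on the symmetric subspace.

\emph{The antisymmetric subspace.} Let $\psi,\phi$ be an orthonormal basis of a plane with projector $P$. Let $\omega$ be the output of $\Phi$ on the vector $(\psi\x\phi-\phi\x\psi)/\sqrt2$. This output depends only on the plane. For $\rho=(1-t)\proj\psi+t\proj\phi$, the previous step gives
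\begin{equation}\label{eq:rank2}
 \Phi(\rho\x\rho)=(1-t)^2\proj\psi+t^2\proj\phi+t(1-t)\bigl(\tfrac12P+\omega\bigr).
\end{equation}
The largest eigenvalue of this state is $1-\mu t+O(t^2)$, where $\mu=\frac32-\bra\psi\omega\ket\psi$. Its entropy is therefore $\mu t\log(1/t)+O(t)$. Since $H(\rho)=t\log(1/t)+O(t)$, we get $\bra\psi\omega\ket\psi=1/2$. This holds for every unit vector $\psi$ of the plane, so $P\omega P=P/2$. As $\omega$ is a state, $\omega=P/2$. By \eqref{eq:rank2},
\begin{equation}\label{eq:idem}
 \Phi(\rho\x\rho)=\rho\qquad\text{whenever $\rho$ has rank at most two.}
\end{equation}

\emph{The Kraus operators.} Let $K=(I\x\bra e)J$, where $e$ runs over an orthonormal basis of $\mathcal K$. On the symmetric subspace, $K=I\x\bra e\eta$. Since $\omega=P/2$, the alternating bilinear map $\beta(\psi,\phi)=K(\psi\x\phi-\phi\x\psi)$ takes its value in the span of $\psi$ and $\phi$. In a basis $(e_j)$ of $\C^d$ we can thus write $\beta(e_i,e_j)=z_{ij}e_i-z_{ji}e_j$ for $i\ne j$. For distinct $i,j,k$, the same condition on $\beta(e_i+e_k,e_j)$ gives $z_{ij}=z_{kj}$. Hence $\beta(\psi,\phi)=z(\phi)\psi-z(\psi)\phi$ for a linear functional $z$.

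Combining the two subspaces, $K=I\x\bra{v_e}+\bra{w_e}\x I$ for some $v_e,w_e\in\C^d$. It follows that
\[
 \Phi(\rho\x\sigma)=\Tr(A\sigma)\rho+\Tr(B\rho)\sigma+\rho C\sigma+\sigma C\ct\rho,
\]
where now $A=\sum_e\proj{v_e}$, $B=\sum_e\proj{w_e}$ and $C=\sum_e\ket{w_e}\bra{v_e}$.

\emph{The coefficients are scalars.} Let $\rho$ have rank two and support projector $P$. Multiplying \eqref{eq:idem} on both sides by the inverse of $\rho$ on its support gives
\[
 P(C+C\ct)P=\bigl(1-\Tr[(A+B)\rho]\bigr)\rho^{-1}.
\]
Distinct states with this support have non-proportional inverses, so the left side vanishes. The plane was arbitrary, and therefore $C\ct=-C$.

Trace preservation with $\rho=I/d$ now shows that $\Tr(A\sigma)$ does not depend on $\sigma$, so $A=aI$. Likewise $B$ is a scalar, and then $B=(1-a)I$. For general inputs, trace preservation reduces to $\Tr(C[\sigma,\rho])=0$. Commutators span the traceless matrices, so $C=-i\kappa I$ with $\kappa$ real. This is \eqref{eq:form}. Moreover,
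\[
 \sum_e\proj{v_e\oplus w_e}=\begin{pmatrix}a&i\kappa\\-i\kappa&1-a\end{pmatrix}\x I
\]
is positive semidefinite, so $a\in[0,1]$ and $\kappa^2\le a(1-a)$.

If $\Phi$ comes from a gate, we can take $\mathcal K=\C^d$. The last matrix then has rank at most $d$, which forces $\kappa^2=a(1-a)$. Thus $(V\ct\x I)U$ dilates the same channel as $U_a$ or $U_a\ct$. Two dilations with the same environment differ by a unitary $W$ on it.
\end{proof}

\section{Bounds on minimum output entropy and Holevo capacity}

Fixing the second input of a two-qubit gate gives a channel $\mathcal N(\rho)=\rho\boxplus_U\sigma$. These are all the qubit channels with a one-qubit environment in a pure or mixed state. Let $y=r(\sigma)$. Since $R_U$ is non-decreasing in $x$, Theorem~\ref{thm:exact}, inequality \eqref{eq:sandwich} and Lemma~\ref{lem:G} give
\[
 \min_\rho H(\mathcal N(\rho))\ge\ell\bigl(R_U(1,y)\bigr)\ge\ell\Bigl(\sqrt{a_2+(1-a_2)y^2}\Bigr)\ge(1-a_2)H(\sigma).
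\]
For every $U$ and $y$, the first inequality is an equality for some $\sigma$ with $r(\sigma)=y$. The Holevo capacity is at most $\log2$ minus the minimum output entropy, so
\[
 \chi(\mathcal N)\le\log2-\ell\bigl(R_U(1,y)\bigr)\le\log2-(1-a_2)H(\sigma).
\]
The last expression is the bound found in~\cite{ADO} for the partial swap. It holds unchanged for every two-qubit interaction.

\section{Summary and open questions}

Every two-qubit gate obeys an EPI whose weight is its middle transmissivity, and Theorem~\ref{thm:exact} gives the optimal form of this inequality. The uniqueness question of~\cite{ADO} has a negative answer if only an inequality for the von Neumann entropy is required. It has a positive answer among two-qubit gates if all of $\F$ is required with $0<a<1$. It also has a positive answer among all channels, up to mixing $U_a$ with $U_a\ct$ and rotating the output, if equality on identical inputs is required.

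\subsection{Open questions}

Our results concern a single use of a gate on a product input. Does $\EPI(H,a_2)$ remain true for $U^{\x n}$ acting on two entangled $n$-qubit registers? What is the smallest $d$ for which \eqref{eq:maj}, with a fixed $0<a<1$, holds on a set of gates of positive measure? Theorem~\ref{thm:dich} excludes $d=2$, and Theorem~\ref{thm:random} shows that such a $d$ exists. Finally, we do not know a description of the qutrit gates that have an EPI.

\begin{thebibliography}{99}

\bibitem{ADO} K.~Audenaert, N.~Datta and M.~Ozols, Entropy power inequalities for qudits, \emph{J. Math. Phys.} 57, 052202 (2016); arXiv:1503.04213.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BGJ} K.~Bu, W.~Gu and A.~Jaffe, Discrete quantum Gaussians and central limit theorem, arXiv:2302.08423.

\bibitem{CLL} E.~A.~Carlen, E.~H.~Lieb and M.~Loss, On a quantum entropy power inequality of Audenaert, Datta and Ozols, \emph{J. Math. Phys.} 57, 062203 (2016); arXiv:1603.07043.

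\bibitem{CKW} V.~Coffman, J.~Kundu and W.~K.~Wootters, Distributed entanglement, \emph{Phys. Rev. A} 61, 052306 (2000).

\bibitem{DMG} G.~De Palma, A.~Mari and V.~Giovannetti, A generalization of the entropy power inequality to bosonic quantum systems, \emph{Nature Photon.} 8, 958--964 (2014).

\bibitem{Goodarzi} M.~M.~Goodarzi, Submodularity of entropy under quantum convolution, arXiv:2609.40211.

\bibitem{HLW} P.~Hayden, D.~W.~Leung and A.~Winter, Aspects of generic entanglement, \emph{Commun. Math. Phys.} 265, 95--117 (2006).

\bibitem{JLJ} K.~Jeong, S.~Lee and H.~Jeong, Conditional quantum entropy power inequality for $d$-level quantum systems, arXiv:1706.08742.

\bibitem{JM} R.~Jozsa and G.~Mitchison, Symmetric polynomials in information theory: entropy and subentropy, \emph{J. Math. Phys.} 56, 062201 (2015).

\bibitem{KBG} N.~Khaneja, R.~Brockett and S.~J.~Glaser, Time optimal control in spin systems, \emph{Phys. Rev. A} 63, 032308 (2001).

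\bibitem{KS} R.~K\"onig and G.~Smith, The entropy power inequality for quantum systems, \emph{IEEE Trans. Inf. Theory} 60, 1536--1548 (2014).

\bibitem{KC} B.~Kraus and J.~I.~Cirac, Optimal creation of entanglement using a two-qubit gate, \emph{Phys. Rev. A} 63, 062309 (2001).

\bibitem{Meckes} E.~S.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{Ozols} M.~Ozols, How to combine three quantum states, arXiv:1508.00860.

\bibitem{SV} L.~J.~Schulman and U.~V.~Vazirani, Molecular scale heat engines and scalable quantum computation, \emph{Proc. 31st ACM STOC}, 322--329 (1999).

\bibitem{Shannon} C.~E.~Shannon, A mathematical theory of communication, \emph{Bell Syst. Tech. J.} 27, 379--423 and 623--656 (1948).

\bibitem{Stam} A.~J.~Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, \emph{Inf. Control} 2, 101--112 (1959).

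\bibitem{ZVSW} J.~Zhang, J.~Vala, S.~Sastry and K.~B.~Whaley, Minimum construction of two-qubit quantum operations, \emph{Phys. Rev. Lett.} 93, 020502 (2004).

\bibitem{Ziman} M.~Ziman, P.~\v Stelmachovi\v c, V.~Bu\v zek, M.~Hillery, V.~Scarani and N.~Gisin, Quantum homogenization, arXiv:quant-ph/0110164.

\end{thebibliography}

\end{document}
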